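\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Vs}{\mathcal{V}_{\rm sys}}
\newcommand{\Vc}{\mathcal{V}_{c}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\KYPV}{\ensuremath{(\mathrm{KYP}|\Vs)}}
\newcommand{\KYPE}{\ensuremath{(\mathrm{KYP}_E|\Vs)}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\di}{diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
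\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A direct proof of the relations between port-Hamiltonian,
passive and positive real descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cherifi, Gernandt and Hinsen determined how port-Hamiltonian structure,
KYP inequalities, passivity, finite available storage and positive
realness are related for regular linear time-invariant descriptor
systems. We give a short, self-contained proof of these relations. It
quotes no form of the positive real lemma and needs no spectral
factorization, canonical form or splitting of the transfer function.
The main step is to close the ports by a resistor, which is possible at
any index. The argument also gives the theorem of Chu and Mehrmann that
a completely controllable, completely observable, positive real system
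is port-Hamiltonian if and only if its feedthrough satisfies
$D+D^H\geq0$.
\end{abstract}

\noindent\textit{Keywords:} descriptor systems, port-Hamiltonian
systems, passivity, available storage, positive real lemma

\smallskip
\noindent\textit{MSC 2020:} 34A09, 93C05 (primary), 93B20, 15A39
(secondary)

\section{Introduction}

That a linear model generates no energy can be expressed through its
coefficients, its solutions or its transfer function. When the model has
algebraic constraints or redundant states, these descriptions need not
agree. We compare them for \emph{descriptor systems}
$\Sigma=(E,A,B,C,D)$,
\begin{equation}\label{DAE}
\tfrac{d}{dt}Ex=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
over $\K\in\{\dR,\dC\}$, with $x(t)\in\K^n$ and $u(t),y(t)\in\K^m$. All
systems are \emph{regular}, that is, $\det(sE-A)\not\equiv0$. The
\emph{transfer function} is $\Tc(s)=C(sE-A)^{-1}B+D$.

We write $M^H$ for the conjugate transpose, $\partial$ for
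$\frac{d}{dt}$, and
\[
z=(x,u),\quad \Ec=[E,0],\quad \Ac=[A,B],\quad w(z)=\re u^H(Cx+Du).
\]
A \emph{trajectory} is a smooth $z:\dR\to\K^{n+m}$ with
$\Ec\dot z=\Ac z$. The values $z(0)$ of all trajectories form the
\emph{system space} $\Vs$, and the values $x(0)$ form the space $\Vc$ of
\emph{consistent states}. Appendix~\ref{app} checks that this agrees
with the conventions of \cite{CGH}. The properties to be compared are as
follows.

\begin{description}
\item[\rm(pH)] There are matrices $J,R,Q,G,P,S,N$ over $\K$ with
$J=-J^H$, $N=-N^H$, $E^HQ=Q^HE\geq0$ and
\begin{gather*}
\begin{bmatrix}A&B\\C&D\end{bmatrix}
=\begin{bmatrix}(J-R)Q&G-P\\(G+P)^HQ&S+N\end{bmatrix},\\
W:=\begin{bmatrix}Q^HRQ&Q^HP\\P^HQ&S\end{bmatrix}=W^H\geq0.
\end{gather*}

\item[\rm(KYP)] There is $Q\in\K^{n\times n}$ with $E^HQ=Q^HE\geq0$ and
\[
\Wc(Q):=\begin{bmatrix}-A^HQ-Q^HA&C^H-Q^HB\\C-B^HQ&D+D^H\end{bmatrix}
\geq0.
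\]
The inequality $\Wc(Q)\geq0$ says that every $z\in\K^{n+m}$ satisfies
\begin{equation}\label{kyp}
\re\,(Qx)^H\Ac z\leq w(z).
\end{equation}

\item[\KYPV] There is $Q\in\K^{n\times n}$ such that $E^HQ$ defines a
Hermitian positive semidefinite form on $\Vc$ and \eqref{kyp} holds on
$\Vs$. If $Q=YE$ with $Y=Y^H$ is possible, we write \KYPE.

\item[\rm(Pa)] There is a \emph{storage function}
$\Sc(x)=\frac12x^HQ^HEx$, meaning that $\Sc\geq0$ on $\Vc$ and that, for
all trajectories and all $T\geq0$,
\begin{equation}\label{diss}
\Sc(x(T))-\Sc(x(0))\leq\int_0^Tw(z)\,dt.
\end{equation}

\item[\rm(AS)] The \emph{available storage}
\[
\Sc_a(\xi):=\sup\Big\{-\int_0^Tw(z)\,dt\ :\ T\geq0,\
z\text{ a trajectory},\ x(0)=\xi\Big\}\geq0
\]
is finite for every $\xi\in\Vc$.

\item[\rm(PR)] In the half-plane $\re s>0$, the function $\Tc$ has no
pole and $\Tc(s)+\Tc(s)^H\geq0$.
\end{description}

The system is \emph{behaviorally controllable} if
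$\rk[\lambda E-A,B]=n$ for all $\lambda\in\dC$, and \emph{completely
controllable} if also $\rk[E,B]=n$. The same conditions on
$(E^H,A^H,C^H)$ define \emph{behavioral} and \emph{complete
observability}. A system over $\K$ with transfer function $\Tc$ and the
least possible $n$ is a \emph{minimal realization} of $\Tc$. Finally,
$\Sigma$ has \emph{index at most one} if there are invertible $T_l,T_r$
over $\K$ with
\[
T_lET_r=\di(E_1,0),\qquad T_lAT_r=\di(A_1,A_2),\qquad
E_1,A_2\text{ invertible}.
\]
We then partition
$T_lB=\left[\begin{smallmatrix}B_1\\B_2\end{smallmatrix}\right]$ and
$CT_r=[C_1,C_2]$, and put
\[
\Sigma_1:=(E_1,A_1,B_1,C_1,D-C_2A_2^{-1}B_2).
\]

Cherifi, Gernandt and Hinsen \cite{CGH} establish a chain of
implications from (pH) to (PR) and ask how one can return to (pH) from
(KYP), from (Pa) and from (PR). Their main results are collected in
\cite[Figure~2]{CGH} and obtained in Propositions 2.1, 3.3, 4.3 and 4.6,
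Corollary~2.7 and Section~5 there. They are contained in parts (a)--(e)
of the following theorem; see also Figure~\ref{fig}. For $\K=\dR$, part
(f) and the second sentence of (b) are due to Chu and Mehrmann
\cite[Theorems 13 and 10]{CM}.

\begin{theorem}\label{main}
Let $\Sigma$ be a regular descriptor system over $\K$.
\begin{itemize}
\item[\rm(a)] We have
\begin{gather*}
\mathrm{(pH)}\Longrightarrow\mathrm{(KYP)}\Longrightarrow
\mathrm{(Pa)}\Longrightarrow\mathrm{(PR)},\\
\mathrm{(Pa)}\Longleftrightarrow\mathrm{(AS)}\Longleftrightarrow
\KYPE\Longleftrightarrow\KYPV,
\end{gather*}
and no arrow in the first line can be reversed in general. Under
{\rm(AS)}, $\Sc_a$ is the smallest storage function on $\Vc$, and
$\Sc_a(\xi)=\frac12(E\xi)^HYE\xi$ for some $Y=Y^H\geq0$.

\item[\rm(b)] {\rm(pH)} holds with a given $Q$ if and only if $Q$ solves
{\rm(KYP)} and $\ker Q\subseteq\ker A\cap\ker C$. If $\Sigma$ is
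completely observable, every solution of {\rm(KYP)} is invertible.

\item[\rm(c)] Let $\Sigma$ have index at most one. Then $\Sigma$
satisfies {\rm(Pa)} if and only if $\Sigma_1$ satisfies {\rm(KYP)}. If
$\Sigma$ is also behaviorally observable, every solution of the latter
is invertible and gives {\rm(pH)} for $\Sigma_1$.

\item[\rm(d)] If $\Sigma$ is behaviorally controllable, then {\rm(PR)}
implies {\rm(Pa)}.

\item[\rm(e)] If {\rm(PR)} holds, then $\Tc$ has a minimal realization
that satisfies {\rm(pH)} with invertible $Q$.

\item[\rm(f)] If $\Sigma$ is completely controllable and completely
observable, then {\rm(pH)} holds if and only if {\rm(PR)} holds and
$D+D^H\geq0$.
\end{itemize}
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzcd}[row sep=large]
\mathrm{(pH)}\arrow[d,Rightarrow,shift right=2]&&&
\mathrm{(PR)}\arrow[lll,dashed,"\text{(e) and (f)}"']
\arrow[d,dashed,shift right=2,"\text{(d)}"']\\
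\mathrm{(KYP)}\arrow[u,dashed,shift right=2,"\text{(b)}"']
\arrow[r,Rightarrow,shift right=2]&
\KYPV\arrow[l,dashed,shift right=2,"\text{(c)}"']
\arrow[r,Leftrightarrow]&
\mathrm{(AS)}\arrow[r,Leftrightarrow]&
\mathrm{(Pa)}\arrow[u,Rightarrow,shift right=2]
\end{tikzcd}
\caption{Double arrows always hold. Dashed arrows need the assumptions,
or the change of realization, stated in Theorem~\ref{main}.}
\label{fig}
\end{figure}

The difficulty lies in producing a quadratic storage function from (AS)
or (PR). For $E=I$, the classical argument switches the input off at a
chosen time. A descriptor system does not permit this, since its
solutions may depend on derivatives of $u$. We impose the resistor law
$y=-\kappa u$ instead. Cramer's rule shows that this can be done at any
index, with arbitrarily little further supply of energy
(Lemma~\ref{lem:term}). This one lemma gives both the parallelogram law
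for $\Sc_a$ and the passage from (PR) to the time domain.

Section~\ref{sec:known} discusses earlier proofs and provides three
operations on trajectories. Part (b) is proved in
Section~\ref{sec:kyp}, parts (a) and (c) in Section~\ref{sec:pa}, and
parts (d)--(f) in Section~\ref{sec:pr}.

\section{Earlier work and three operations on trajectories}
\label{sec:known}

We first list the closest proofs known to us and the ideas that we
borrow.
\begin{itemize}
\item[(i)] In \cite{CGH}, the link between (PR) and the KYP inequalities
is imported from the descriptor positive real lemmas of
\cite{FJ,RRV,RV15}. The realization is assembled from the splitting
$\Tc(s)=M_1s+\Tc_p(s)$ and a theorem of \cite{AV}, and the system space
is identified through a feedback canonical form. The step from (AS) to
(Pa) assumes in addition that $\Sc_a$ vanishes on $\ker E$.

\item[(ii)] The proof of (f) in \cite{CM} uses two condensed forms, the
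same splitting, the positive real lemma for $E=I$, and a blockwise
construction of $Q$.

\item[(iii)] The route through the available storage is that of Willems
\cite{Wil71,Wil72}. Proving that a value function is quadratic by the
parallelogram law is also classical; see \cite{Mol} and, for descriptor
systems, \cite{RV19,CGH}. Br\"ull \cite{Bru} relates dissipativity along
smooth trajectories to a matrix inequality under controllability
assumptions.

\item[(iv)] Adding a resistor to a network and applying Plancherel's
theorem belongs to scattering theory \cite{YCC}. For $E=I$, resistive
feedback appears in Hughes' study of the available energy \cite{Hug}.
Lemma~\ref{lem:rest} is the usual controllability test for behaviors
\cite{PW}.

\item[(v)] The multiplier $L_2$ in Lemma~\ref{lem:ext} goes back to
Masubuchi \cite{Mas}, and it is moved into the output equation in
\cite[Section~4]{CM}. The algebra in that lemma is a case of the
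non-strict projection lemma, cf.\ \cite{Hel}.
\end{itemize}
None of these results is assumed below. Our contribution is to run
Willems' argument on the descriptor system itself, so that the
reductions and imported theorems in (i) and (ii) are not needed. The
tools are scalar linear differential equations, mollifiers, B\'ezout's
identity, and the Laplace transform with Plancherel's theorem.

The trajectories form a shift-invariant vector space. We show how to
switch between two of them, how to terminate one, and how to start one
from rest.

\begin{lemma}[Switching]\label{lem:switch}
Let $z_1,z_2$ be trajectories with $Ex_1(T)=Ex_2(T)$. Then there is a
sequence of trajectories that equal $z_1$ on $(-\infty,T]$ and converge
to $z_2$ in $L^2(T,T')$ for every $T'>T$.
\end{lemma}
\begin{proof}
Put $d=(z_2-z_1)\mathbf 1_{[T,\infty)}$. Since $\Ec d$ has no jump,
$\partial\Ec d=\Ac d$ holds weakly. Take $z_1+\rho_k*d$ with mollifiers
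$\rho_k$ supported in $[0,1/k]$.
\end{proof}

Fix $\kappa>0$ with $\det(\kappa I+\Tc(s))\not\equiv0$. This excludes at
most $m$ values of $\kappa$. The pencil
\[
\Pc(s):=\begin{bmatrix}sE-A&-B\\C&D+\kappa I\end{bmatrix}
\]
has determinant $\delta(s)=\det(sE-A)\det(\kappa I+\Tc(s))\not\equiv0$.
For smooth $z$, the equation $\Pc(\partial)z=(0,v)$ says that $z$ is a
trajectory with $y+\kappa u=v$.

\begin{lemma}[Termination]\label{lem:term}
Let $z$ be a trajectory, $T\in\dR$ and $\varepsilon>0$. Then there is a
trajectory $\tilde z$ that equals $z$ on $(-\infty,T]$, has
$\tilde y+\kappa\tilde u=0$ for all large times, and satisfies
\[
\int_T^{T'}w(\tilde z)\,dt\leq\varepsilon\qquad\text{for all }T'\geq T.
\]
\end{lemma}
\begin{proof}
Put $v=y+\kappa u$. Let $\chi:\dR\to[0,1]$ be smooth, zero on
$(-\infty,T]$ and one on $[T+\eta,\infty)$. Solve the scalar equations
$\delta(\partial)f=(0,\chi v)$ componentwise, with $f=0$ on
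$(-\infty,T]$. By Cramer's rule,
\[
\tilde z:=z-(\adj\Pc)(\partial)f\qquad\text{satisfies}\qquad
\Pc(\partial)\tilde z=(0,(1-\chi)v).
\]
Thus $\tilde z$ is a trajectory, and
\[
4\kappa\,w(\tilde z)
=\|\tilde y+\kappa\tilde u\|^2-\|\tilde y-\kappa\tilde u\|^2
\leq(1-\chi)^2\|v\|^2.
\]
Choose $\eta>0$ with $\int_T^{T+\eta}\|v\|^2dt\leq4\kappa\varepsilon$.
\end{proof}

\begin{lemma}[Starting from rest]\label{lem:rest}
If $\Sigma$ is behaviorally controllable, then every $\xi\in\Vc$ is the
state at time $0$ of a trajectory that vanishes on $(-\infty,-2]$.
\end{lemma}
\begin{proof}
For each $n\times n$ minor $d_j$ of $s\Ec-\Ac$, Cramer's rule gives a
polynomial matrix $U_j$ with $(s\Ec-\Ac)U_j=d_jI$. The $d_j$ have no
common complex zero, so B\'ezout's identity gives a matrix $U$ over
$\K[s]$ with $(s\Ec-\Ac)U=I$. Take a trajectory $z$ with $x(0)=\xi$, and
a smooth $\chi$ that is zero on $(-\infty,-2]$ and one on $[-1,\infty)$.
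Then $g:=(\Ec\partial-\Ac)(\chi z)=\dot\chi Ex$ is supported in
$[-2,-1]$, and $\chi z-U(\partial)g$ is the required trajectory.
\end{proof}

\section{Which solutions of (KYP) give (pH)?}\label{sec:kyp}

This part is linear algebra. We include the known short arguments from
\cite[Propositions 3.1 and 3.3]{CGH} and \cite[Theorem~10]{CM}.

\begin{proof}[Proof of Theorem~\ref{main}\,(b)]
\underline{\em Step 1: The kernel condition.} With $\hat Q=\di(Q,I)$ and
$\Xi=\left[\begin{smallmatrix}A&B\\-C&-D\end{smallmatrix}\right]$ we
have $\Wc(Q)=-\hat Q^H\Xi-\Xi^H\hat Q$. The factorization in (pH) reads
\begin{equation}\label{theta}
\Xi=\Theta\hat Q,\qquad
\Theta=\begin{bmatrix}J&G\\-G^H&-N\end{bmatrix}
-\begin{bmatrix}R&P\\P^H&S\end{bmatrix},
\end{equation}
where the first summand is skew-Hermitian. Hence (pH) gives
$\Wc(Q)=2W\geq0$ and $\ker\hat Q\subseteq\ker\Xi$, which is the kernel
condition. Conversely, the kernel condition gives $\Xi=\Theta\hat Q$ for
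some $\Theta$. Splitting $\Theta$ into its skew-Hermitian and Hermitian
parts yields \eqref{theta} with $2W=\Wc(Q)$, so (KYP) gives (pH).

\underline{\em Step 2: Invertibility.} Let $Q$ solve (KYP) and let
$Q\xi=0$. The form of $\Wc(Q)\geq0$ vanishes at $(\xi,0)$, so this
vector lies in $\ker\Wc(Q)$. That is, $Q^HA\xi=0$ and $C\xi=0$. Also
$Q^HE\xi=E^HQ\xi=0$. So $E$ and $A$ restrict to a square pencil from
$\ker Q$ to $\ker Q^H$. If $\ker Q\neq\{0\}$, the determinant of the
restriction of $\alpha E-\beta A$ vanishes at some
$(\alpha,\beta)\in\dC^2\setminus\{0\}$. This gives a complex vector
$\xi\neq0$ with $(\alpha E-\beta A)\xi=0$ and $C\xi=0$, which complete
observability excludes.
\end{proof}

\section{Why does (AS) give (Pa)?}\label{sec:pa}

\subsection{The available storage is quadratic}

\begin{proposition}\label{prop:as}
If {\rm(AS)} holds, then $\Sc_a$ satisfies \eqref{diss}, and there is
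$Y=Y^H\geq0$ over $\K$ with $\Sc_a(\xi)=\frac12(E\xi)^HYE\xi$ on $\Vc$.
\end{proposition}
\begin{proof}
\underline{\em Step 1: Dissipation.} Let $z$ be a trajectory, $T\geq0$,
and $\xi\in\Vc$ with $E\xi=Ex(T)$. Let $z'$ be any trajectory with
$x'(0)=\xi$, and let $T'\geq0$. Switch from $z$ to $z'(\cdot-T)$ at time
$T$ by Lemma~\ref{lem:switch}. In the limit,
\[
\Sc_a(x(0))\geq-\int_0^Tw(z)\,dt-\int_0^{T'}w(z')\,dt.
\]
The supremum over $z'$ and $T'$ gives
$\Sc_a(x(0))\geq-\int_0^Tw(z)\,dt+\Sc_a(\xi)$. For $\xi=x(T)$ this is
\eqref{diss}. For $T=0$ it shows, by symmetry, that $\Sc_a(\xi)$ depends
only on $E\xi$.

\underline{\em Step 2: The parallelogram law.} Scaling trajectories
gives $\Sc_a(\lambda\xi)=|\lambda|^2\Sc_a(\xi)$ for $\lambda\neq0$. In
particular $\Sc_a(0)=4\Sc_a(0)$, so $\Sc_a(0)=0$. Let $z_1,z_2$ be
trajectories with initial states $\xi_1,\xi_2$, and let $T_1,T_2\geq0$,
say $T_1\leq T_2$. Terminate $z_1$ at $T_1$ by Lemma~\ref{lem:term}.
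Testing with $\tilde z_1\pm z_2$ on $[0,T_2]$ and using that $w$ is
quadratic, we get
\begin{align*}
\Sc_a(\xi_1+\xi_2)+\Sc_a(\xi_1-\xi_2)
&\geq-2\int_0^{T_2}w(\tilde z_1)\,dt-2\int_0^{T_2}w(z_2)\,dt\\
&\geq-2\int_0^{T_1}w(z_1)\,dt-2\int_0^{T_2}w(z_2)\,dt-2\varepsilon.
\end{align*}
Hence
$\Sc_a(\xi_1+\xi_2)+\Sc_a(\xi_1-\xi_2)\geq2\Sc_a(\xi_1)+2\Sc_a(\xi_2)$.
Applied to the pair $\xi_1\pm\xi_2$, this inequality gives its own
reverse.

\underline{\em Step 3: Polarization.} As in \cite{JvN}, the
parallelogram law makes
$b(\xi,\xi')=\frac14(\Sc_a(\xi+\xi')-\Sc_a(\xi-\xi'))$ symmetric and
biadditive, hence $\mathbb Q$-bilinear. Since $\Sc_a\geq0$, the
Cauchy--Schwarz inequality gives
$b(t\xi,\xi')^2\leq t^2\Sc_a(\xi)\Sc_a(\xi')$ for real $t$. So the
additive map $t\mapsto b(t\xi,\xi')$ is continuous, and $b$ is
$\dR$-bilinear. For $\K=\dC$ we also have $\Sc_a(i\xi)=\Sc_a(\xi)$. Thus
$\Sc_a$ is a positive semidefinite Hermitian form. By Step~1 it descends
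to $E\Vc$. Extending it by zero on $(E\Vc)^\perp$ defines $\frac12Y$.
\end{proof}

The following counterexamples are taken from
\cite[Examples 2.2, 2.3 and 2.5]{CGH}.

\begin{example}\label{ex}
For $(1,-1,1,0,0)$, the only solution of (KYP) is $Q=0$, so (pH) fails
by (b). The system $(0,1,0,1,0)$ has $y=0$ and is passive, but
$\det\Wc(Q)=-1$ for every $Q$. The system $(1,1,0,1,1)$ has $\Tc=1$, but
the trajectory $x=e^t$, $u=-x/2$ gives $\Sc_a(1)=\infty$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{main}\,(a)]
\underline{\em Step 1: The equivalences.} Suppose that $E^HQ$ is
Hermitian on $\Vc$. Along a trajectory, $x$ and $\dot x$ lie in $\Vc$,
so
\[
\tfrac{d}{dt}\,\tfrac12x^HQ^HEx=\re\,(Qx)^H\Ac z.
\]
Integrating, or differentiating at $T=0$, shows that \eqref{diss} is
equivalent to \eqref{kyp} on $\Vs$. Hence
$\KYPE\Rightarrow\KYPV\Rightarrow\mathrm{(Pa)}$, and
Proposition~\ref{prop:as} gives $\mathrm{(AS)}\Rightarrow\KYPE$. Every
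storage function satisfies $-\int_0^Tw(z)\,dt\leq\Sc(x(0))$, so
$\Sc_a\leq\Sc$. This proves $\mathrm{(Pa)}\Rightarrow\mathrm{(AS)}$ and
the minimality of $\Sc_a$.

\underline{\em Step 2: The chain.} By (b), (pH) implies (KYP), which
implies \KYPV{} by restriction. Assume (Pa) and take $Y$ from
Proposition~\ref{prop:as}. For $u\in\dC^m$ and $\re s>0$ with $sE-A$
invertible, put
\begin{equation}\label{exp}
z=((sE-A)^{-1}Bu,\,u),\qquad\text{so that}\qquad\Ac z=s\Ec z.
\end{equation}
Then $e^{st}z$ solves \eqref{DAE}, and \eqref{kyp} with $Q=YE$ gives
\[
\re u^H\Tc(s)u=w(z)\geq(\re s)\,(\Ec z)^HY\Ec z\geq0.
\]
(For $\K=\dR$, add the inequalities for the real and imaginary parts of
$z$.) A scalar rational function takes values with negative real part in
every neighborhood of a pole. So no function $u^H\Tc u$ has a pole in
$\re s>0$, and by polarization neither has $\Tc$. This is (PR).
Example~\ref{ex} shows that the converses fail.
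\end{proof}

\begin{remark}
Two conventions matter when comparing with \cite{CGH}. First, for
$\K=\dR$ the symmetry of $E^HQ$ on $\Vc$ has to be read as part of
\KYPV. Otherwise $E=A=B=I_2$, $C=Q=-Q^H\neq0$, $D=0$ would qualify,
although $\Tc$ has a pole at $1$.

Second, (a) shows that $\Sc_a$ vanishes on $\Vc\cap\ker E$, and the
extension $\frac12(E\xi)^HYE\xi$ vanishes on all of $\ker E$. The
extension by orthogonal projection onto $\Vc$, used in \cite{CGH}, need
not do so. For $\dot x_1+\dot x_2=-x_1+u$, $0=x_2$, $y=x_1$, it has the
value $\frac12$ at $(1,-1)$.
\end{remark}

\subsection{Index at most one}

\begin{proof}[Proof of Theorem~\ref{main}\,(c)]
The formula $x=T_r(x_1,-A_2^{-1}B_2u)$ matches the trajectories of
$\Sigma_1$ with those of $\Sigma$. It preserves $u$ and $y$, and
$T_lEx=(E_1x_1,0)$. By (a), a system is passive exactly when it has a
storage function that is a semidefinite form in $Ex$. So $\Sigma$ is
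passive if and only if $\Sigma_1$ is. Since $E_1$ is invertible, the
system space of $\Sigma_1$ is the whole space, and (a) turns its
passivity into (KYP).

If $(\lambda E_1-A_1)\xi=0$ and $C_1\xi=0$, then $\lambda E-A$ and $C$
annihilate $T_r(\xi,0)$. So behavioral observability passes from
$\Sigma$ to $\Sigma_1$. As $E_1$ is invertible, $\Sigma_1$ is then
completely observable, and (b) applies.
\end{proof}

\section{How does (PR) lead back to (Pa) and (pH)?}\label{sec:pr}

\subsection{From the transfer function to the time domain}

\begin{proposition}\label{prop:pr}
Assume {\rm(PR)}. If a trajectory $z$ vanishes near $-\infty$, then
$\int_{-\infty}^Tw(z)\,dt\geq0$ for every $T\in\dR$.
\end{proposition}
\begin{proof}
Terminate $z$ at $T$ by Lemma~\ref{lem:term}. Then
$v=\tilde y+\kappa\tilde u$ has compact support. For large times we have
$\Pc(\partial)\tilde z=0$ and hence $\delta(\partial)\tilde z=0$, so
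$\tilde z$ is eventually an exponential polynomial. The two-sided
Laplace transforms $\hat u,\hat y,\hat v$ of $\tilde u,\tilde y,v$
therefore exist for large $\re s$, and there
\[
\hat y=\Tc\hat u,\qquad\hat u=(\kappa I+\Tc)^{-1}\hat v.
\]
By (PR), $\|(\kappa I+\Tc(s))^{-1}\|\leq1/\kappa$ for $\re s>0$. So this
rational matrix is proper and has all its poles in $\re s<0$. By partial
fractions, $\tilde u$ is a constant matrix times $v$ plus the
convolution of $v$ with an exponentially decaying kernel on
$[0,\infty)$. Thus $\tilde u$ and $\tilde y=v-\kappa\tilde u$ decay
exponentially, and $\hat y=\Tc\hat u$ extends to the imaginary axis,
apart from the finitely many poles of $\Tc$. There $\Tc+\Tc^H\geq0$ by
continuity. Plancherel's theorem gives
\[
\varepsilon+\int_{-\infty}^Tw(z)\,dt\geq\int_\dR w(\tilde z)\,dt
=\frac1{2\pi}\int_\dR\re\hat u(i\omega)^H\Tc(i\omega)\hat u(i\omega)
\,d\omega\geq0.
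\]
Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\,(d)]
Given $\xi\in\Vc$, fix a trajectory $z_*$ as in Lemma~\ref{lem:rest}.
Let $z$ be any trajectory with $x(0)=\xi$, and let $T\geq0$. Switch from
$z_*$ to $z$ at time $0$ and apply Proposition~\ref{prop:pr}. In the
limit,
\[
-\int_0^Tw(z)\,dt\leq\int_{-2}^0w(z_*)\,dt.
\]
The right side does not depend on $z$ or $T$. So (AS) holds, and (a)
gives (Pa).
\end{proof}

\subsection{From the system space to the whole space}

It remains to remove the restriction to $\Vs$ from \eqref{kyp}. We do so
by adding multiples of the algebraic constraints.

\begin{lemma}\label{lem:ext}
Let $\Sigma$ satisfy {\rm(Pa)} and $\rk[E,B]=n$. Then there is
$L_2\in\K^{n\times m}$ such that $(E,A,B,C-L_2^HA,D-L_2^HB)$ satisfies
{\rm(KYP)} and has transfer function $\Tc$. If $D+D^H\geq0$, one can
take $L_2=0$.
\end{lemma}
\begin{proof}
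\underline{\em Step 1: The system space.} Let $Z$ be the orthogonal
projector onto $\ker E^H$, so that $\ker Z=\ran E$. Put
$\mathcal V=\ker Z\Ac$. Clearly $\Vs\subseteq\mathcal V$. Since
$\rk[E,B]=n$, every $x\in\K^n$ can be completed to some
$(x,u)\in\mathcal V$. Hence
$\Ac\mathcal V\subseteq\ran E=\Ec\mathcal V$, and there is a linear map
$\Lambda:\mathcal V\to\mathcal V$ with $\Ec\Lambda=\Ac$ on $\mathcal V$.
For $z_0\in\mathcal V$, the function $e^{t\Lambda}z_0$ is a trajectory.
So $\Vs=\ker Z\Ac$, and every linear map that vanishes on $\Vs$ factors
through $Z\Ac$.

\underline{\em Step 2: Extension.} By (a), there is $Y=Y^H\geq0$ such
that
\[
\varphi(z):=w(z)-\re\,(YEx)^H\Ac z
\]
is nonnegative on $\Vs$. Write $\varphi(z)=z^HMz$ with $M=M^H$. Let
$\Pi$ be a projector onto $\Vs$, and write $I-\Pi=XZ\Ac$. Then
\[
\varphi(z)-\varphi(\Pi z)=\re\,(z+\Pi z)^HM(z-\Pi z)
=\re\,(L_1x+L_2u)^H\Ac z,
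\]
where $[L_1,L_2]:=ZX^HM(I+\Pi)$. Consequently, for all $z\in\K^{n+m}$,
\begin{equation}\label{mult}
\varphi(z)\geq\re\,(L_1x+L_2u)^H\Ac z,\qquad E^HL_1=0,\quad E^HL_2=0.
\end{equation}
This is \eqref{kyp} for $Q=YE+L_1$ and the output $y-L_2^H\Ac z$, and
$E^HQ=E^HYE\geq0$. The transfer function is unchanged, because
$L_2^H\Ac z=sL_2^H\Ec z=0$ for the vectors \eqref{exp}.

\underline{\em Step 3: The case $D+D^H\geq0$.} This step is needed only
for (f). Now $\varphi\geq0$ also on $\Nc=\{0\}\times\K^m$, and
$\Vs+\Nc=\K^{n+m}$ by Step~1. Put $\mathcal V_0=\Vs\cap\Nc$. In a space
with a semidefinite form, every subspace has a complement orthogonal to
it. So $\Vs=\mathcal V'\oplus\mathcal V_0$ and
$\Nc=\mathcal V_0\oplus\Nc'$, with $\mathcal V'$ and $\Nc'$ both
$M$-orthogonal to $\mathcal V_0$. For
$z=a+b+c\in\mathcal V'\oplus\mathcal V_0\oplus\Nc'=\K^{n+m}$,
\[
\varphi(z)=\varphi(a)+\varphi(b)+\varphi(c)+2\re a^HMc\geq2\re a^HMc.
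\]
The component $a$ vanishes on $\Nc$, so $a=X_1x$. The component $c$
vanishes on $\Vs$, so $c=X_2Z\Ac z$. Hence \eqref{mult} holds with
$L_1=2ZX_2^HMX_1$ and $L_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\,(e) and (f)]
For (e), take any minimal realization of $\Tc$. It is completely
controllable (Appendix~\ref{app}), hence passive by (d).
Lemma~\ref{lem:ext} gives a realization of the same size that satisfies
(KYP). This realization is again minimal, hence completely observable.
By (b), $Q$ is invertible and (pH) holds.

For (f), (pH) implies (PR) by (a), and $D+D^H$ is a diagonal block of
$\Wc(Q)\geq0$. Conversely, (d) gives (Pa), Lemma~\ref{lem:ext} with
$L_2=0$ gives (KYP), and (b) gives (pH).
\end{proof}

\begin{example}
The change of output in the proof of (e) cannot be avoided. The system
\[
\dot x_1=-x_2,\qquad 0=x_1+u,\qquad y=x_2-(x_1+u)
\]
has $\Tc(s)=s$. It is minimal, since systems with $n\leq1$ have proper
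transfer functions. It is not (pH), since $D=-1$. The arrow labeled
``minimal'' in \cite[Figure~3]{CGH} therefore refers to a suitable
realization, as constructed in Section~5 there.
\end{example}

\begin{remark}
Like the realization in \cite{CGH}, the one in (e) has index at most
two. This means that $E\xi_1=0$, $E\xi_2=A\xi_1$ and $E\xi_3=A\xi_2$
force $\xi_1=0$. We recall the reason, cf.\ \cite{MMW}. After
multiplying the state equation by $Q^H$, we have $E=E^H\geq0$ and
$A+A^H\leq0$. Then $\xi_1^HA\xi_1=0$ gives $A^H\xi_1=-A\xi_1$, so
$\xi_2^HE\xi_2=-\xi_1^HA\xi_2=-\xi_1^HE\xi_3=0$. Hence
$A\xi_1=E\xi_2=0$, and $\xi_1=0$ by regularity.
\end{remark}

\section{Conclusion}

For regular descriptor systems, the analytic part of Theorem~\ref{main}
rests on three operations on trajectories. Switching gives the
dissipation inequality. Termination gives the parallelogram law and
allows Plancherel's theorem to be applied. Starting from rest, the only
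operation that needs controllability, bounds the available storage. None
of them depends on the index, and poles on the imaginary axis or at
infinity need no separate treatment. The ordinary positive real lemma is
proved along the way as the case $E=I$. The argument establishes
existence only; for numerical procedures we refer to \cite{CM}.

\appendix
\section{Solution concepts and minimality}\label{app}

We verify three standard facts. The first two show that our definitions
agree with those of \cite{CGH}.

\paragraph{The system space.}
In \cite{CGH,RV19}, the system space is the smallest subspace in which
all $L^2_{loc}$ solutions of \eqref{DAE} take their values almost
everywhere. It contains our $\Vs$, since trajectories are continuous
solutions. Conversely, the mollifications of an $L^2_{loc}$ solution are
trajectories. They take values in our $\Vs$ and converge to the solution
in $L^2_{loc}$. So the two spaces coincide.

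\paragraph{Solutions on an interval.}
Every smooth solution $(x,u)$ on $[0,T]$, $T>0$, extends to a
trajectory, so either class may be used to define $\Sc_a$. Indeed,
extend $u$ smoothly to $\dR$, put $p(s)=\det(sE-A)$, and solve
$p(\partial)f=Bu$. With $x'=\adj(\partial E-A)f$, the pair $(x',u)$ is a
trajectory. On $[0,T]$, the difference $h=x-x'$ satisfies $E\dot h=Ah$
and hence $p(\partial)h=0$. So $h$ is an exponential polynomial, and by
analyticity it solves $E\dot h=Ah$ on $\dR$.

\paragraph{Minimal realizations.}
A minimal realization is completely controllable and completely
observable, cf.\ \cite{Dai}. Suppose that $(\alpha E-\beta A)\xi=0$ and
$C\xi=0$, with $\xi\neq0$ and $(\alpha,\beta)\neq0$. Let
$\mathcal X\subseteq\K^n$ be spanned by $\xi$, or by its real and
imaginary parts if $\K=\dR$. Then
$\dim(E\mathcal X+A\mathcal X)\leq\dim\mathcal X$ and
$C\mathcal X=\{0\}$. In suitable bases, $E$ and $A$ are block upper
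triangular with square diagonal blocks, and the first block of $C$ is
zero. Deleting the first block of states and equations gives a smaller
realization of $\Tc$, where $n=0$ is allowed. Controllability follows by
transposition.

\end{document}
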